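# Noisy Input-Output Data Can Force Controllers Much Larger Than the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bisoffi, De Persis and Monshizadeh stabilize a linear plant with $m$ inputs, $p$ outputs, order $n$ and lag $\ell$ from noisy input-output data. Their controller has $(p+m)\ell$ states, plus $p\ell-n$ states of an artificial system. We determine how far this number can be lowered. Whenever their data-based conditions hold, $m(\ell-1)$ states suffice if direct feedthrough is allowed. In the worst case, no linear time-invariant controller with fewer states stabilizes all plants that explain the data, even if the noise bound is reduced by any factor fixed in advance. We then relate the order to the peak signal-to-noise ratio $\kappa$. Suppose that $n=p\ell$, $m\ge p$, $\ell\ge3$, the noise bound is isotropic, and a fixed fraction of it is given up. If $\kappa$ exceeds $\ell$ and a constant depending on that fraction, the worst-case closed-loop dimension is $n+\min\{m\ell,\kappa n\}$ up to constant factors.

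*Key words:* data-based control, output feedback, measurement noise, controller order, lower bounds

## 1 Introduction

A controller designed from noisy data must stabilize every plant that the data cannot rule out. When the state is not measured, the usual designs feed back a window of past inputs and outputs, and the resulting controllers are large. Consider a plant with $m$ inputs, $p$ outputs, order $n$ and observability index, or lag, $\ell$. The controller of Li, Bisoffi, De Persis and Monshizadeh [1] stores $(p+m)\ell$ numbers. If $p\ell>n$, it also runs an artificial system of order $p\ell-n$. In contrast, a known minimal plant can be stabilized with $\ell-1$ states [2], and an observer-based controller has $n$.

The extra states might be a by-product of the nonminimal representation. A better design might then come down to about $n$ states at a modest cost in noise tolerance. We show that this fails in the worst case, and we find the number of states that is needed.

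*Related works:*
Feedback from shifted inputs and outputs entered direct data-driven control in [3]. The matrix S-lemma [4] and Petersen's lemma [5] give exact tests for quadratic stabilization from noisy data. For input-output data, process noise is treated in [6], with a controller that can be realized with $m\ell$ states. Measurement noise is treated in [1] and [7]. The case $p\ell>n$ is handled by the artificial system in [1], and by reducing the vector of past samples in [8], [9]. The controller of [9] has as many states as the rank of the matrix of past samples. These works design controllers of a prescribed order. To our knowledge, they leave open whether such orders are necessary.

In model-based control, simultaneous stabilization of two plants of bounded order can require arbitrarily large order [10]. Such examples do not settle our question, since the conditions of [1] already guarantee a controller of bounded order. The number $m(\ell-1)$ also arises from counting coefficients when the poles of $m$ single-output plants are assigned simultaneously, as in [11]. We need an obstruction to stability itself, within a set of plants that passes the test of [1].

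*Contribution and proposed approach:*
We first show that the conditions of [1] yield a controller with feedthrough and $m(\ell-1)$ states, in which the artificial system no longer appears (Theorem 1). This step is short. It uses partial minimization of a Lyapunov function, in the spirit of the reduction from dynamic to static state feedback in [12].

We then prove that $m(\ell-1)$ is optimal for all dimensions (Theorem 2). The bound does not depend on the design method or on a common Lyapunov function. It survives any prescribed reduction of the noise bound. For example, single-output plants of order two can require $m$ controller states. The data excite the inputs strongly along a chain of delays and weakly in the other directions, so a controller has to reproduce the chain.

Finally, we ask how uneven the data must be for this to happen. For an isotropic noise bound and peak signal-to-noise ratio $\kappa$, we show that $O(\kappa p\ell)$ states suffice for any number of inputs, if a fixed fraction of the bound is given up (Theorem 3). Theorem 4 gives a matching lower bound for $n=p\ell$, $m\ge p$, $\ell\ge3$ and $\kappa$ large enough, up to constant factors and an additive term $3n$.

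*Outline:*
Section 2 recalls the design of [1], and Section 3 states the problem. Section 4 contains the results and Section 5 gives examples. The lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $(v_1,\dots,v_r)$ for stacked vectors, $|v|$ for the Euclidean norm and $\|M\|$ for the induced norm. The conjugate transpose is $M^*$ and the pseudoinverse is $M^\dagger$. Transfer functions are written in $z$ or in $\zeta=z^{-1}$. The closed unit disk is $\mathbb D$.

### 2.2 Plants, controllers and the auxiliary system

A *plant* $\Sigma$ is a system $x^+=Ax+Bu$, $y=Cx$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. We fix $\ell$ with $\ell\le n\le p\ell$. A *controller of order $N$* is a system
$$\chi^+=A_c\chi+B_cy,\qquad u=C_c\chi+D_cy,\qquad \chi\in\mathbb R^N .$$
It *stabilizes* $\Sigma$ if all closed-loop solutions tend to zero.

Following [1], let $(A_a,B_a,C_a)$ be a known artificial system of order $n_a=p\ell-n$. It is driven by $u$, and its output is added to $y$ to form $\bar y$. If $n_a=0$, then $\bar y=y$. The *regressor*
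$$\xi(k)=\big(\bar y(k-\ell),\dots,\bar y(k-1),u(k-\ell),\dots,u(k-1)\big)$$
obeys $\xi^+=\mathbf F\xi+\mathbf L\bar y+\mathbf Bu$. Here $\mathbf F$ shifts the two windows, and $\mathbf L$, $\mathbf B$ insert the new samples.

The $\ell$-step observability matrix of the parallel connection is square. We call $\Sigma$ *admissible* if this matrix is nonsingular. In that case $\xi(k)$ determines the states of both systems linearly, and there is a unique matrix $Z_\Sigma$ with $\bar y(k)=Z_\Sigma\xi(k)$ along all trajectories. If $n_a=0$, every real $Z$ comes from an admissible plant, namely the block observer form of $y(k)=Z\xi(k)$.

### 2.3 The data-based certificate

During an experiment on $[0,T]$, the recorded input and output differ from the true ones by noises $d^u$ and $d^y$. The artificial system is driven by the recorded input. Let
$$H=\begin{bmatrix}Y_1\\ \Psi_0\end{bmatrix}$$
have the columns $(\bar y(k),\xi(k))$, $k=\ell,\dots,T$, formed from the recorded signals. The noise matrix $\Delta$ is formed in the same way from $d^u$ and $d^y$, with the response of the artificial system to $d^u$ added to $d^y$. The prior knowledge is $\Delta\Delta^\top\preceq\Theta$. For $|d^u(k)|,|d^y(k)|\le1$ and $B_a=0$, the choice in [1, Remarks 2 and 3] is
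$$\Theta=(T-\ell+1)(2\ell+1)I. \tag{1}$$

Define
$$Q(Z)=[I\ \ {-Z}]\,(HH^\top-\Theta)\,[I\ \ {-Z}]^*,\qquad HH^\top-\Theta=:\begin{bmatrix}\mathscr C&-\mathscr B\\-\mathscr B^\top&\mathscr A\end{bmatrix},$$
where $\mathscr C$ is $p\times p$. Let $\mathcal C(\Theta)$ be the set of real $Z$ with $Q(Z)\preceq0$. Let $\mathcal P(\Theta)$ be the set of admissible plants with $Z_\Sigma\in\mathcal C(\Theta)$.

For a gain $K$, put $A_Z=\mathbf F+\mathbf LZ+\mathbf BK$. We say that the data are *certified for $\Theta$* if $\mathcal C(\Theta)\ne\emptyset$, $\mathscr A\succ0$, and there are $K$ and $P\succ0$ with
$$A_ZPA_Z^\top\prec P\qquad\text{for all }Z\in\mathcal C(\Theta). \tag{2}$$
These are the hypotheses under which [1] returns a controller.

**Proposition 1** ([1, Lemmas 4, 6, 9, 11 and 12]). *Let $\mathcal C(\Theta)\neq\emptyset$ and $\mathscr A\succ0$. Every plant of order $n$ that can generate the data with $\Delta\Delta^\top\preceq\Theta$ belongs to $\mathcal P(\Theta)$. Moreover, the data are certified if and only if some $K$ and $P\succ0$ satisfy*
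$$\begin{bmatrix}-P-\mathbf L\mathscr C\mathbf L^\top&(\mathbf F+\mathbf BK)P&\mathbf L\mathscr B\\ P(\mathbf F+\mathbf BK)^\top&-P&-P\\ \mathscr B^\top\mathbf L^\top&-P&-\mathscr A\end{bmatrix}\prec0. \tag{3}$$

Inequality (3) is linear in $P$ and $KP$.

## 3 Problem formulation

For certified data, the controller of [1] is $u=K\xi$, implemented together with the artificial system. We allow any other controller. We also allow the designer to trade noise tolerance for states, by guaranteeing stability only for a fraction $\tau$ of the noise amplitude.

**Problem 1.** Let $0<\tau\le1$. In the worst case over data certified for $\Theta$, what is the least order of a controller that stabilizes every plant in $\mathcal P(\tau^2\Theta)$?

The set $\mathcal P(\Theta)$ ignores the Hankel structure of $\Delta$. A lower bound is therefore stronger if its plants reproduce the record with an actual noise sequence. Theorem 2 and Remark 3 are of this kind.

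For an isotropic bound $\Theta=\theta I$ with $\theta>0$, we call $\|H\|/\sqrt\theta$ the *peak signal-to-noise ratio*. It measures the best excited direction of the data, whereas $\mathscr A\succ0$ concerns the worst excited one. Sections 4.1 and 4.2 solve Problem 1. Sections 4.3 and 4.4 study it when this ratio is at most $\kappa$.

## 4 Results

### 4.1 Reduction to $m(\ell-1)$ states

Let $K$ and $P$ satisfy (2), and put $V(\xi)=\xi^\top P^{-1}\xi$. At time $k$ the controller knows
$$\psi(k)=\big(y(k-\ell+1),\dots,y(k),u(k-\ell+1),\dots,u(k-1)\big).$$
Let $\Xi(\psi(k),a,v)$ be the value that $\xi(k+1)$ would take if $u(k)=v$ and the artificial system were in state $a$ at time $k-\ell+1$. The map $\Xi$ is linear and does not depend on the plant. Let $(a^\circ(\psi),v^\circ(\psi))$ be the least-norm minimizer of $V(\Xi(\psi,a,v))$ over $(a,v)$. It is linear in $\psi$.

**Lemma 1.** *For a plant in $\mathcal P(\Theta)$, every trajectory with $u(k)=v^\circ(\psi(k))$ for all $k\ge\ell-1$ satisfies $x(k)\to0$ and $u(k)\to0$.*

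*Proof.* See Appendix A. □

**Theorem 1.** *If the data are certified for $\Theta$, a controller of order $m(\ell-1)$ stabilizes every plant in $\mathcal P(\Theta)$.*

*Proof.* Write the law of Lemma 1 as
$$u(k)=\sum_{i=0}^{\ell-1}N_iy(k-i)+\sum_{i=1}^{\ell-1}M_iu(k-i).$$
Realize it by $u=\chi_1+N_0y$ and $\chi_i^+=\chi_{i+1}+N_iy+M_iu$ for $1\le i\le\ell-1$, with $\chi_\ell:=0$. For $k\ge\ell-1$ the law holds from any initial state, and $\chi(k)$ is a linear function of the last $\ell-1$ inputs and outputs. Lemma 1 gives $(x,\chi)\to0$. □

### 4.2 A matching lower bound

Both of our lower bounds use noise-free records, which the designer knows only to satisfy the noise bound. The next lemma shows when such a record is certified.

**Lemma 2.** *Let $Y_1=Z_\star\Psi_0$ and $\Psi_0\Psi_0^\top\succeq4\theta I$, with $\theta>0$. Let $K$ make $A_{Z_\star}$ Schur. Suppose that, for all $|z|=1$ and $e\in\mathbb C^p$,*
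$$(zI-A_{Z_\star})^{-1}\mathbf Le=\Psi_0g\quad\text{for some }g\text{ with }|g|\le\gamma|e|,$$
*where $2\gamma\sqrt\theta\,\|[I\ \ {-Z_\star}]\|<1$. Then the data are certified for $\theta I$.*

*Proof.* See Appendix B. □

Let $\ell\ge2$, $\mu=\ell-1$, $\rho=m4^{m\mu}$ and $0<\beta\le1$. We define plants $\Sigma_0,\dots,\Sigma_{m-1}$ whose first outputs are
$$\Sigma_0:\ y_1=\frac{\beta u_m}{(z-2)^\ell},\qquad \Sigma_j:\ y_1=\frac{\beta\,[u_m+\rho(u_j-z^\mu u_{j+1})]}{(z-2)^\ell}. \tag{4}$$
We realize these in observer form.

For the other outputs, choose $(p-1)\ell$ distinct numbers in $(0,1)$ and assign $\ell$ of them to each output $i\ge2$. Each number is the eigenvalue of a scalar mode that is not driven by $u$ and is added to that output. Put $n-\ell$ of these modes in the plants and the other $p\ell-n$ in the artificial system. Then $B_a=0$ and $\|A_a\|<1$. The plants share $(A,C)$ and have order $n$ and lag $\ell$. They are admissible because Vandermonde matrices with distinct nodes are nonsingular.

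**Lemma 3.** *For every controller of order $N<m(\ell-1)$, the closed loop with some $\Sigma_j$ has an eigenvalue outside $\mathbb D$.*

*Proof.* See Appendix C. □

The record is generated by $\Sigma_0$ without noise. The subsystem (4) starts at rest, and every scalar mode starts at a value $S>0$. Put $k_0=(p+1)\ell$ and $T=k_0+3m\ell$. The input is zero except for
$$u_j\big(k_0+(j-1)\mu\big)=S/\beta\quad(1\le j\le m),\qquad u_j\big(k_0+(m+2j)\ell\big)=w\quad(1\le j<m). \tag{5}$$

**Lemma 4.** *Let $\Theta$ be as in (1). There are $w,c>0$, independent of $\beta$ and $S$, with the following properties. For each $\beta$, the data are certified for all sufficiently large $S$. With the same input and initial state, the output of each $\Sigma_j$ differs from the record by at most $c\beta$ on $[0,T]$.*

*Proof.* See Appendix D. □

**Theorem 2.** *Let $m,p\ge1$, $2\le\ell\le n\le p\ell$ and $0<\tau\le1$. There are a single record and an artificial system of order $p\ell-n$ such that:*

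*(i) the data are certified for the bound (1), which corresponds to input and output noise of amplitude one;*

*(ii) for every controller of order less than $m(\ell-1)$, there is a minimal plant of order $n$ and lag $\ell$ whose closed loop has an eigenvalue outside $\mathbb D$, and which reproduces the record with no input noise and with output noise of amplitude at most $\tau$.*

*Proof.* In Lemma 4, choose $\beta$ with $c\beta<\tau$, and then choose $S$ large. This gives (i). Given the controller, take $\Sigma_j$ from Lemma 3. Its matrix $A$ has one Jordan block per eigenvalue, so an arbitrarily small change of $B$ makes it reachable. Such a change preserves the unstable eigenvalue, the strict bound on the output error, and the pair $(A,C)$. □

The plants in (ii) belong to $\mathcal P(\tau^2\Theta)$. Hence the answer to Problem 1 is exactly $m(\ell-1)$, for all $p$, $n$ and $\tau$. For $\ell=1$ this follows from Theorem 1 alone.

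**Remark 1.** The eigenvalue in (ii) lies strictly outside the disk. By linearization, Theorem 2 also excludes continuously differentiable time-invariant controllers with fewer states and an equilibrium at the origin, even for local stability. ■

### 4.3 Fewer states when the signal-to-noise ratio is bounded

The data of Theorem 2 have a very large peak ratio. We now show that the order cannot greatly exceed $p\ell$ unless this ratio is large.

Scale the data so that $\Theta=I$. In the next two lemmas, the data are certified, $\|H\|\le\kappa$, $0<\tau<1$ and $\mathcal C(\tau^2I)\ne\emptyset$. Define the polynomial matrix $\Lambda$ by
$$\Lambda(\zeta)(y,u)=(y,\ \zeta^\ell y,\dots,\zeta y,\ \zeta^\ell u,\dots,\zeta u).$$

**Lemma 5.** *There are real matrices $R_0,R_1$ and a real rational $(p+m)\times p$ matrix $\Phi(\zeta)$ without poles in $\mathbb D$ such that:*

*(i) for each $Z\in\mathcal C(\tau^2I)$, the matrix $[I\ \ {-Z}]$ is a nonsingular left multiple of some $R=R_0+\Upsilon R_1$ with $\|\Upsilon\|\le\tau$ and $\|R\|\le(1-\tau)^{-1/2}$;*

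*(ii) on $\mathbb D$, we have $R_0\Lambda\Phi=I$, $\|R_1\Lambda\Phi\|\le1$ and $\|\Lambda\Phi\|\le\sqrt2\,\kappa$.*

*Proof.* See Appendix E. □

The matrix $\Phi$ is a closed-loop response. We replace it by a finite impulse response and absorb the error by a small-gain argument, as is done in system level synthesis [13]. The point of the next lemma is that the required length depends on the data only through $\kappa$. It does not depend on the closed-loop decay rate.

**Lemma 6.** *There is a real polynomial matrix $\widehat\Phi$ of degree at most $q=\lfloor5\kappa\ell(1-\tau)^{-3/2}\rfloor$ such that $[I\ \ {-Z}]\Lambda\widehat\Phi$ is nonsingular on $\mathbb D$ for all $Z\in\mathcal C(\tau^2I)$.*

*Proof.* See Appendix F. □

**Theorem 3.** *Let the data be certified for $\Theta=\theta I$ with $\theta>0$, let $\|H\|\le\kappa\sqrt\theta$, and let $0<\tau<1$. Then one controller of order at most*
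$$\frac{5\kappa p\ell}{(1-\tau)^{3/2}}+p\ell-n$$
*stabilizes every plant in $\mathcal P(\tau^2\Theta)$.*

*Proof.* We may assume that this set is nonempty and that $\theta=1$. Write $\widehat\Phi=\sum_{i=0}^q\zeta^i(\widehat Y_i,\widehat U_i)$. Lemma 6 at $\zeta=0$ shows that $\widehat Y_0$ is nonsingular. Hence
$$\bar y(k)=\sum_{i=0}^q\widehat Y_i\,\nu(k-i),\qquad u(k)=\sum_{i=0}^q\widehat U_i\,\nu(k-i)$$
defines a controller. Its state consists of $\nu(k-1),\dots,\nu(k-q)\in\mathbb R^p$ and the state of the artificial system.

In closed loop, $\bar y(k)=Z_\Sigma\xi(k)$ for $k\ge\ell$. Thus $\nu$ obeys the recursion whose polynomial matrix is $[I\ \ {-Z_\Sigma}]\Lambda\widehat\Phi$. By Lemma 6, $\nu\to0$. Then $\xi\to0$, and by admissibility the plant and artificial states tend to zero. □

### 4.4 Necessity of the linear growth in $\kappa$

Let $n=p\ell$, $m\ge p$, $\ell\ge3$, $0<\tau<1$ and $0<\epsilon\le1/3$. Put
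$$M=800/\tau,\qquad \eta=M^{1-4/\epsilon},\qquad \kappa_0=M^{5/\epsilon},$$
and let $\kappa\ge\max\{\ell,\kappa_0\}$. In this subsection we set
$$s=\lfloor\min\{m/p,\kappa/\kappa_0\}\rfloor,\qquad \mu=\lceil(1-\epsilon)(\ell-2)\rceil,\qquad h=\ell-\mu,$$
$$\beta=\min\Big\{1,\frac{\eta\tau}{20}\sqrt{h/s}\Big\},\qquad S=\frac{50\sqrt{s\ell}}{\beta}.$$
Then $s\ge1$, $\mu\ge\ell/3$ and $h\ge\max\{2,\epsilon\ell\}$.

Split the input into blocks $u_1,\dots,u_s\in\mathbb R^p$ and a remainder. The data come from the minimal plant
$$y(k)=2y(k-\ell)+\beta u_1(k-\ell+1), \tag{6}$$
whose coefficient matrix we denote by $Z_\star$. Every finitely supported sequence $r$ in $\mathbb R^p$ gives a trajectory of (6) through
$$y(k)=\beta r(k-\ell+1),\quad u_1(k)=r(k)-2r(k-\ell),\quad u_{j+1}(k)=u_j(k-\mu), \tag{7}$$
with the remaining inputs zero. The record concatenates the following pieces, each preceded and followed by $\ell+1$ zeros:

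- the $p$ trajectories (7) in which $r$ is an impulse of height $S$ in one coordinate;
- an impulse of height $4$ in each of the $m-p$ scalar inputs outside $u_1$.

**Lemma 7.** *These data are certified for $\Theta=I$, and $\|H\|\le6S\le\kappa$.*

*Proof.* See Appendix G. □

The next lemma says that every robust controller creates a long approximate delay.

**Lemma 8.** *Suppose that a controller of order $N$ stabilizes all plants $Z_\star+E$ such that $E$ acts only on the input entries of $\xi$ and $\|E\Psi_0\|\le\tau$. Then there are $p\times p$ transfer matrices $G_1,G_s$, with stable realizations of dimension $N+n+2p$, such that*
$$\|G_1(\zeta)\|\le M,\qquad\|G_s(\zeta)-\zeta^{(s-1)\mu}G_1(\zeta)\|\le\eta\qquad(\zeta\in\mathbb D), \tag{8}$$
$$G_1(\zeta)=-\zeta(1-\zeta^2)I\qquad\text{whenever }\zeta^\ell=1/2. \tag{9}$$

*Proof.* See Appendix H. □

Condition (9) prevents $G_1$ from being small at most frequencies. The delay then cannot be approximated cheaply.

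**Lemma 9.** *If (8) and (9) hold, every stable realization of $G_s$ has dimension at least $(1-\epsilon)p(s-1)\mu$.*

*Proof.* See Appendix I. □

**Theorem 4.** *Let $n=p\ell$, $m\ge p$, $\ell\ge3$, $0<\tau<1$ and $0<\epsilon\le1/3$. Let $\kappa_0=(800/\tau)^{5/\epsilon}$ and $\kappa\ge\max\{\ell,\kappa_0\}$. There is a single record of a minimal plant, certified for $\Theta=I$ and with $\|H\|\le\kappa$, such that every controller stabilizing all of $\mathcal P(\tau^2I)$ has order*
$$N\ge(1-2\epsilon)(\ell-2)\min\{m,\ p\kappa/\kappa_0\}-3n .$$

*Proof.* Use the record of Lemma 7. If $Z=Z_\star+E$, then $[I\ \ {-Z}]H=-E\Psi_0$. So $\|E\Psi_0\|\le\tau$ implies $Z\in\mathcal C(\tau^2I)$. Lemmas 8 and 9 give
$$N+n+2p\ge(1-\epsilon)^2(\ell-2)\,p(s-1).$$
Now use $p(s-1)\ge\min\{m,p\kappa/\kappa_0\}-2p$ and $2p(\ell-2)+n+2p\le3n$. □

**Corollary 1.** *Fix $0<\tau<1$. Let $n=p\ell$, $m\ge p$, $\ell\ge3$ and $\kappa\ge\max\{\ell,(800/\tau)^{15}\}$. Let $N^\star$ be the answer to Problem 1 for isotropic bounds and peak signal-to-noise ratio at most $\kappa$. Then $n+N^\star$ lies between two positive multiples of*
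$$n+\min\{m\ell,\kappa n\},$$
*and the multiples depend only on $\tau$.*

*Proof.* Theorems 1 and 3 give the upper bound. Theorem 4 with $\epsilon=1/3$ gives
$$4(n+N^\star)\ge N^\star+4n\ge n+\min\{m\ell,\kappa n\}/(9\kappa_0).\qquad\square$$

**Remark 2.** The constant $\kappa_0$ is very large and has not been optimized. Theorem 4 identifies a growth rate. It is not a numerical guide for small systems. ■

**Remark 3.** The Hankel structure of the noise does not remove the obstruction. Carry out the construction with $\tau/\sqrt{2n}$ in place of $\tau$, so that $\kappa_0$ is polynomial in $n$ for fixed $\epsilon$ and $\tau$. For $E$ as in Lemma 8, put $e(k)=E\xi(k)$. Set $d^y(k)=0$ for $k>T-\ell$, and solve
$$d^y(k-\ell)=\tfrac12\big(d^y(k)+e(k)\big),\qquad k=T,\dots,\ell .$$
The plant $Z_\star+E$ reproduces the record with this output noise and $d^u=0$. Taking norms of whole sequences gives $|d^y|\le|e|\le\sqrt p\,\|E\Psi_0\|$. Hence $\|\Delta\|^2\le(\ell+1)|d^y|^2\le\tau^2$. With this larger $\kappa_0$, Theorem 4 holds for controllers that stabilize only the plants explained by an actual noise sequence with $\Delta\Delta^\top\preceq\tau^2I$. ■

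## 5 Examples

### 5.1 Reduction of existing designs

Both numerical examples in [1] have $m=p=\ell=2$, and both are reported there to be feasible. The controller has eight states for the batch reactor and nine for the example with an artificial system. Theorem 1 gives two states in each case, for the same noise bound.

### 5.2 Second-order plants

Take $p=1$, $m=\ell=2$ and
$$y=\frac{u_2+\delta(u_1-zu_2)}{(z-2)^2}.$$
Each of these plants has a first-order stabilizing controller [2]. By Lemma 3, no first-order controller stabilizes both $\delta=0$ and $\delta=32$. The second-order controller
$$u=\frac{48-32z}{z^2+4z+12}\begin{bmatrix}z\\1\end{bmatrix}y$$
enforces $u_1=zu_2$ and gives the characteristic polynomial $z^4$ for every $\delta$. With $m$ inputs, the family (4) still consists of second-order plants, but it requires $m$ controller states.

## 6 Conclusion

Under the conditions of [1], the worst-case order of a linear time-invariant controller is exactly $m(\ell-1)$. The artificial system can be dropped from the implementation, but in the worst case one delay line per input must remain. In the setting of Corollary 1, the required number of states grows linearly with the peak signal-to-noise ratio until it is comparable to $m\ell$.

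These bounds concern unevenly exciting experiments, and they do not cover time-varying controllers. The sharp dependence on $\tau$ and the range $\kappa<\ell$ remain open.

## A Proof of Lemma 1

Let $Z=Z_\Sigma$. By (2), there is $\alpha<1$ with $V(A_Z\xi)\le\alpha V(\xi)$ for all $\xi$. Write $a_k=a^\circ(\psi(k))$ and $\xi_k=\Xi(\psi(k),a_k,u(k))$.

The vector $\xi_k$ is a regressor of the actual plant in parallel with a copy of the artificial system that is in state $a_k$ at time $k-\ell+1$. Hence $Z\xi_k$ is the output of this connection at time $k+1$, and
$$A_Z\xi_k=\Xi\big(\psi(k+1),\ A_aa_k+B_au(k-\ell+1),\ K\xi_k\big).$$
Since $\xi_{k+1}$ minimizes $V$ among such vectors, $V(\xi_{k+1})\le\alpha V(\xi_k)$. Thus $\xi_k\to0$. The vector $\xi_k$ contains $u(k)$ and, by admissibility, determines $x(k-\ell+1)$ linearly.

## B Proof of Lemma 2

Clearly $Z_\star\in\mathcal C(\theta I)$ and $\mathscr A\succ0$. Put $b=2\sqrt\theta\,\|[I\ \ {-Z_\star}]\|$, and let $Z=Z_\star+E\in\mathcal C(\theta I)$. For a unit row vector $v$,
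$$|vE\Psi_0|\le\sqrt\theta\,|v[I\ \ {-Z}]|\le b/2+\sqrt\theta\,|vE|\le b/2+|vE\Psi_0|/2 .$$
So $\|E\Psi_0\|\le b$. Since $E=E\Psi_0\Psi_0^\dagger$, we get $|E\xi|\le b|\Psi_0^\dagger\xi|$ for all $\xi$.

The matrix $\Psi_0^\dagger\Psi_0$ is an orthogonal projector. The hypothesis therefore gives $\|b\Psi_0^\dagger(zI-A_{Z_\star})^{-1}\mathbf L\|\le b\gamma<1$ on the unit circle. By the bounded real lemma [14], there is a positive definite quadratic form $V(\xi)=\xi^\top P^{-1}\xi$ with
$$V(A_{Z_\star}\xi+\mathbf Le)-V(\xi)<|e|^2-b^2|\Psi_0^\dagger\xi|^2\qquad\text{for }(\xi,e)\ne0 .$$
Taking $e=E\xi$ gives $A_Z^\top P^{-1}A_Z\prec P^{-1}$, which is equivalent to (2).

## C Proof of Lemma 3

Let $a(z)=\det(zI-A_c)$. Write the transfer function of the controller from $y_1$ to $u$ as $(\pi_1,\dots,\pi_m)/(\beta a)$, with $\deg\pi_j\le N$. Apart from the undriven modes, the closed-loop characteristic polynomials are
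$$f_0=(z-2)^\ell a-\pi_m,\qquad f_j=f_0-\rho(\pi_j-z^\mu\pi_{j+1}).$$
They are monic of degree $N+\ell$. Suppose that all their roots lie in $\mathbb D$.

Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. Then $\|f_j\|_1\le2^{N+\ell}$ for every $j$, so $\|\pi_j-z^\mu\pi_{j+1}\|_1\le2^{N+\ell+1}/\rho$. Telescoping gives
$$\|\pi_1-z^{(m-1)\mu}\pi_m\|_1\le(m-1)2^{N+\ell+1}/\rho .$$
Since $\deg\pi_1<m\mu$, the same number bounds the sum of the absolute values of the coefficients of $\pi_m$ in degrees $\mu$ and higher. Using $\ell=\mu+1$ and $N+1\le m\mu$, we obtain
$$\frac{|\pi_m^{(\mu)}(2)|}{\mu!}\le\binom{N+\ell}{\mu}2^{N-\mu}\,\frac{(m-1)2^{N+\ell+1}}{\rho}\le\frac{m-1}{m}\binom{N+\ell}{\mu}.$$

On the other hand, $\mu<\ell$ implies $f_0^{(\mu)}(2)=-\pi_m^{(\mu)}(2)$. The polynomial $f_0^{(\mu)}/\mu!$ has leading coefficient $\binom{N+\ell}{\mu}$, and its roots lie in $\mathbb D$ by the Gauss–Lucas theorem. Its modulus at $2$ is therefore at least $\binom{N+\ell}{\mu}$. This is a contradiction.

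## D Proof of Lemma 4

*Step 1: an invariant subspace.* Let $Z_\star=Z_{\Sigma_0}$. Let $\mathcal V$ be the space of regressors with $u_j(k-\ell)=u_{j+1}(k-1)$ for $1\le j<m$. It contains the image of $\mathbf L$. Under the law $u_{j+1}(k)=u_j(k-\mu)$, the next regressor always lies in $\mathcal V$.

On $\mathcal V$, the input entries form one shift register of length $m\mu+1$, driven by $u_1$. Its last entry is $u_m(k-\ell)$, which drives the companion form of (4). This cascade is reachable from $u_1$. The windows of the other outputs evolve autonomously and stably. We can therefore choose $u_1$ so that the resulting gain $K$ makes $A_{Z_\star}$ Schur. Moreover, $(zI-A_{Z_\star})^{-1}\mathbf L$ takes values in the complexification of $\mathcal V$.

*Step 2: excitation.* By (5),
$$\Psi_0=SJ\Psi'+w\Psi'',\qquad J=\operatorname{diag}(I_{p\ell},\beta^{-1}I_{m\ell}),$$
where $\Psi'$ and $\Psi''$ do not depend on $\beta,S,w$. All columns of $\Psi'$ lie in $\mathcal V$. Call a column *early* if its time index is at most $k_0+(m+1)\ell$. The early columns of $\Psi''$ vanish.

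The early columns of $\Psi'$ span $\mathcal V$. Indeed, those up to time $k_0$ span the autonomous part, because its eigenvalues are distinct and all its modes are excited. Modulo that part, the next $m\mu+1+\ell$ columns form the reachability matrix of the cascade.

Now $J\mathcal V=\mathcal V$ and $\|J^{-1}\|\le1$. So there is $c_1$, independent of $\beta,S,w$, such that
$$\text{every }\xi\in\mathcal V\text{ equals }\Psi_0g\text{ for some }g\text{ with }|g|\le c_1|\xi|/S. \tag{10}$$

For $j<m$, take the column in which the impulse of height $w$ occupies the entry $u_j(k-\ell)$. Subtracting a fixed combination of early columns cancels its $\Psi'$ part and leaves $w$ times the unit vector of that entry. These unit vectors and $\mathcal V$ span the regressor space. Hence $\Psi_0\Psi_0^\top\succeq c_2w^2I$ for $S\ge w$, with $c_2>0$ independent of $\beta,S,w$.

*Step 3: choice of parameters.* Write (1) as $\theta I$, and fix $w$ with $c_2w^2\ge4\theta$. For fixed $\beta$, Step 1 and (10) give the hypothesis of Lemma 2 with $\gamma=O(1/S)$. So the data are certified for large $S$.

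The output of $\Sigma_j$ differs from the record by the response of $\beta\rho(z-2)^{-\ell}$ to $u_j-z^\mu u_{j+1}$. The impulses of height $S/\beta$ cancel in this signal. On $[0,T]$ the difference is thus at most $c\beta$, with $c$ independent of $\beta$ and $S$.

## E Proof of Lemma 5

*Step 1: complex coefficients.* Let $K,P$ satisfy (3), and let $Z$ be complex with $Q(Z)\preceq0$. Multiply (3) on the left by
$$\begin{bmatrix}I&0&-\mathbf LZ\\0&I&0\end{bmatrix}$$
and on the right by its conjugate transpose. This gives
$$\begin{bmatrix}-P-\mathbf LQ(Z)\mathbf L^\top&A_ZP\\PA_Z^*&-P\end{bmatrix}\prec0 .$$
Hence $A_ZPA_Z^*\prec P$, and $A_Z$ is Schur.

*Step 2: coordinates.* Since $\mathscr A\succ0$, the matrix $HH^\top$ has at least $(p+m)\ell$ eigenvalues above $1$. Since $\mathcal C(\tau^2I)\ne\emptyset$, it has at least $p$ eigenvalues not above $\tau^2$. We can thus write
$$HH^\top=V_0D_0V_0^\top+V_1D_1V_1^\top,\qquad 0\preceq D_0\preceq\tau^2I_p,\quad I\prec D_1\preceq\kappa^2I,$$
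with $[V_0\ V_1]$ orthogonal and $D_0,D_1$ diagonal. Define
$$R_0=(I-D_0)^{-1/2}V_0^\top,\qquad R_1=(D_1-\tau^2I)^{-1/2}V_1^\top .$$

Let $Z\in\mathcal C(\tau^2I)$. The matrix $[I\ \ {-Z}]V_0$ is nonsingular, because $HH^\top\succ I$ on the image of $V_1$. So $[I\ \ {-Z}]$ is a nonsingular left multiple of some $R=R_0+\Upsilon R_1$. The inequality $R(HH^\top-\tau^2I)R^\top\preceq0$ reads
$$\Upsilon\Upsilon^\top\preceq(\tau^2I-D_0)(I-D_0)^{-1}.$$
The right side is at most $\tau^2I$. Consequently $\|\Upsilon\|\le\tau$ and $\|R\|^2\le(1+\tau^2)/(1-\tau^2)\le1/(1-\tau)$. This proves (i).

*Step 3: the response.* Let $\Upsilon$ be any complex matrix with $\|\Upsilon\|\le1$, and let $R=R_0+\Upsilon R_1$. Then $R$ has full row rank, and
$$R(HH^\top-I)R^*\preceq-I+\Upsilon\Upsilon^*\preceq0 .$$
Because $\mathscr A\succ0$, the first $p\times p$ block of $R$ is nonsingular. So $R$ is a nonsingular left multiple of some $[I\ \ {-Z}]$ with $Q(Z)\preceq0$, and $A_Z$ is Schur by Step 1.

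Let $\Phi$ be the transfer function from $e$ to $(\bar y,u)$ in the system
$$R_0(\bar y,\xi)=e,\qquad u=K\xi,\qquad \xi^+=\mathbf F\xi+\mathbf L\bar y+\mathbf Bu .$$
The case $\Upsilon=0$ shows that this system is well posed and stable. Its transfer function from $e$ to $(\bar y,\xi)$ is $\Lambda\Phi$, so $R_0\Lambda\Phi=I$.

Suppose that $\|R_1\Lambda\Phi(\zeta)\|\ge1$ for some $0<|\zeta|\le1$. There are then a contraction $\Upsilon$ and a vector $v\ne0$ with $(R_0+\Upsilon R_1)\Lambda\Phi(\zeta)v=0$. The nonzero vector $(\bar y,\xi)=\Lambda\Phi(\zeta)v$ satisfies $\bar y=Z\xi$ and $A_Z\xi=\zeta^{-1}\xi$, for the $Z$ associated with $\Upsilon$. This contradicts the Schur property. By continuity, $\|R_1\Lambda\Phi\|\le1$ on all of $\mathbb D$. Finally,
$$\|\Lambda\Phi\|^2\le\|I-D_0\|+\|D_1-\tau^2I\|\le1+\kappa^2\le2\kappa^2 .$$

## F Proof of Lemma 6

Let $\phi$ be the Fejér–Korovkin kernel [15]. It is the multiple of
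$$\Big|\sum_{j=0}^q\sin\frac{(j+1)\pi}{q+2}\,e^{ijt}\Big|^2$$
whose integral over $[-\pi,\pi]$ is one. It is even and nonnegative, and $\int\phi(t)\cos t\,dt=\cos\frac\pi{q+2}$. By the Cauchy–Schwarz inequality,
$$\int|1-e^{it}|\,\phi(t)\,dt\le\Big(2-2\cos\frac\pi{q+2}\Big)^{1/2}\le\frac\pi{q+2}.$$

Set $\widehat\Phi(\zeta)=\int\Phi(\zeta e^{it})\phi(t)\,dt$. This is a real polynomial matrix of degree at most $q$. For $R$ as in Lemma 5(i) and $\zeta\in\mathbb D$,
$$R\Lambda(\zeta)\widehat\Phi(\zeta)-I=\Upsilon\!\int(R_1\Lambda\Phi)(\zeta e^{it})\phi(t)\,dt+R\!\int\big[\Lambda(\zeta)-\Lambda(\zeta e^{it})\big]\Phi(\zeta e^{it})\phi(t)\,dt .$$
The first term has norm at most $\tau$.

Each block row of $\Lambda(\zeta)$ is $e^{-ijt}$ times the same block row of $\Lambda(\zeta e^{it})$, for some $0\le j\le\ell$. Hence
$$\big\|[\Lambda(\zeta)-\Lambda(\zeta e^{it})]\Phi(\zeta e^{it})\big\|\le\ell\,|1-e^{it}|\,\sqrt2\,\kappa .$$
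The second term therefore has norm at most
$$\frac{\sqrt2\,\pi\kappa\ell}{(q+2)\sqrt{1-\tau}}<1-\tau .$$
Thus $\|R\Lambda\widehat\Phi-I\|<1$ on $\mathbb D$, which proves the claim.

## G Proof of Lemma 7

Up to zero columns and a permutation of columns, $H=[SH'\ \ 4H'']$. Here $H'$ is the matrix of the map $r\mapsto(y(0),\xi(0))$ defined by (7). The columns of $H''$ are the unit vectors of the input entries outside $u_1$.

*Step 1: size.* Since $\mu\ge\ell/3$, each sample of $u_1$ appears in at most three of the windows of $u_1,\dots,u_s$. Also $|u_1|\le3|r|$. Hence $\|H'\|^2\le\beta^2+27\le28$ and $\|H\|\le6S$. Moreover,
$$6S=\max\Big\{300\sqrt{s\ell},\ \frac{6000\,s}{\eta\tau}\sqrt{\ell/h}\Big\}.$$
The first entry is at most $300\kappa/\sqrt{\kappa_0}\le\kappa$. The second is at most $7.5\,sM^{4/\epsilon}/\sqrt\epsilon\le s\kappa_0\le\kappa$.

*Step 2: interpolation.* Prescribe $y$ on $[-\ell,-1]$ and $u_1$ on $[-\ell-(s-1)\mu,-1]$, with real or complex values. We claim that (7) attains these values for some $r$ with
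$$|r|\le4|y|/\beta+2|u_1|. \tag{11}$$
The values of $y$ fix the part $r_0$ of $r$ on $[-2\ell+1,-\ell]$, and $|r_0|=|y|/\beta$. For $k>-\ell$, use $r(k)=u_1(k)+2r(k-\ell)$. This defines a part $r_+$ with $|r_+|\le|u_1|+2|r_0|$. For the prescribed times $k\le-\ell$, in decreasing order, use $r(k-\ell)=(r(k)-u_1(k))/2$. This defines a part $r_-$ with $2|r_-|\le|r_0|+|r_-|+|u_1|$. Set the other values of $r$ to zero. Adding the three bounds gives (11).

*Step 3: least excitation.* Given a regressor $\xi$, apply (11) to its $y$ part and to its $u_1$ part extended by zero. Then $|r|\le6|\xi|/\beta$. Each prescribed sample of $u_1$ reappears in at most two other windows. So the remaining entries need a correction of norm at most $\sqrt3\,|\xi|$, which $H''$ supplies. Hence $\xi=\Psi_0g$ with
$$|g|^2\le\Big(\frac{36}{\beta^2S^2}+\frac3{16}\Big)|\xi|^2\le\frac14|\xi|^2 .$$
Thus $\Psi_0\Psi_0^\top\succeq4I$.

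*Step 4: certificate.* Use the gain given by $u_1(k)=-(2/\beta)y(k-1)$ and $u_{j+1}(k)=u_j(k-\mu)$, with the other inputs zero. The closed loop with (6) is nilpotent.

Add $z^ke$, with $|z|=1$, to the right side of (6). The steady state has $y(k)=z^ke$, $u_1(k)=-(2/\beta)z^{k-1}e$ and $\xi(0)=(zI-A_{Z_\star})^{-1}\mathbf Le$. By (11), $\xi(0)=\Psi_0g$ with
$$|g|\le\frac{8\sqrt{s\ell}}{\beta S}|e|=0.16\,|e| .$$
Since $\|[I\ \ {-Z_\star}]\|\le\sqrt6$ and $0.32\sqrt6<1$, Lemma 2 applies.

## H Proof of Lemma 8

Add an error $e(k)$ to the right side of (6) and close the loop. In observer form this system has $N+n$ states, and it is stable because $E=0$ is allowed. Let $Y$ and $U=(U_1,\dots,U_s)$ be its transfer functions from $e$ to $y$ and to $(u_1,\dots,u_s)$. Put
$$W_j=U_{j+1}-\zeta^\mu U_j,\qquad W=(W_1,\dots,W_{s-1}),\qquad G_j=\tfrac\beta2(1-\zeta^2)U_j .$$
Each $G_j$ has a stable realization of dimension $N+n+2p$. The identity $(1-2\zeta^\ell)Y-\beta\zeta^{\ell-1}U_1=I$ gives (9).

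*Step 1: real coefficients.* Fix $\zeta=e^{i\omega}$ with $\sin\omega\ne0$, an integer $t\ge2$ and a complex matrix $\Gamma$. We claim that there is a real $X=[X_1\ \cdots\ X_t]$ with
$$\sum_{j=1}^tX_j\zeta^j=\Gamma,\qquad\|X\|\le\sqrt{6/t}\ \frac{\|\Gamma\|}{|\sin\omega|}. \tag{12}$$
Any complex matrix $\Gamma'$ equals $X'+X''\zeta$, where $X'=-\operatorname{Im}(\bar\zeta\Gamma')/\sin\omega$ and $X''=\operatorname{Im}\Gamma'/\sin\omega$. Split $\Gamma$ equally among $\lfloor t/2\rfloor\ge t/3$ disjoint pairs of consecutive indices, and apply this identity to each pair. This proves (12).

*Step 2: two families of perturbations.* First let
$$E\xi(k)=\sum_{j=1}^\ell X_j\,(u_1,\dots,u_s)(k-j).$$
By Lemma 7, this $E$ is allowed if $\|X\|\le\tau/(6S)$.

If $U(\zeta)\ne0$, there are $\Gamma$ and $v\ne0$ with $\|\Gamma\|=1/\|U(\zeta)\|$ and $\Gamma U(\zeta)v=v$. Take $X$ from (12) with $t=\ell$. The steady-state response to $e(k)=\zeta^{-k}v$ then satisfies $e(k)=E\xi(k)$. It is a nondecaying solution of the closed loop with the plant $Z_\star+E$, so this $E$ cannot be allowed. Therefore
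$$|\sin\omega|\,\|U(\zeta)\|\le\frac{6S}{\tau}\sqrt{6/\ell}\le\frac{750\sqrt s}{\beta\tau}. \tag{13}$$

Next, let $\tilde u(k)$ stack the differences $u_{j+1}(k)-u_j(k-\mu)$, and let $E\xi(k)=\sum_{j=1}^hX_j\tilde u(k-j)$. This is a function of $\xi(k)$ because $h+\mu=\ell$. It vanishes on the trajectories (7), and $\|E\|\le2\|X\|$. Thus $\|E\Psi_0\|\le8\|X\|$. The same argument with $t=h$ gives
$$|\sin\omega|\,\|W(\zeta)\|\le\frac8\tau\sqrt{6/h}\le\frac{20}{\tau\sqrt h}. \tag{14}$$

*Step 3: conclusion.* On the unit circle, $|1-\zeta^2|/2=|\sin\omega|$. Telescoping, the Cauchy–Schwarz inequality and (14) give, for $j\le s$,
$$\|G_j-\zeta^{(j-1)\mu}G_1\|\le\frac{20\beta\sqrt s}{\tau\sqrt h}\le\eta .$$
By (13), for each such $\zeta$ and each unit vector $v$, some $j\le s$ has $|G_j(\zeta)v|\le750/\tau$. Hence $\|G_1\|\le750/\tau+\eta\le M$ on the circle. The maximum principle extends both bounds to $\mathbb D$.

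## I Proof of Lemma 9

Put $D=(s-1)\mu$. We may assume that $D\ge1$. Let $\langle\cdot\rangle_r$ denote the mean over $|\zeta|=r$. The proof is a Jensen-type estimate, and the facts on subharmonic functions that it uses are in [16].

*Step 1: $G_1$ is not small on average.* The function $\varphi=p\log M-\log|\det G_1|$ is nonnegative and superharmonic on $\mathbb D$. Let $\zeta_1,\dots,\zeta_\ell$ be the roots of $\zeta^\ell=1/2$. The average of their Poisson kernels is
$$1+2\sum_{j\ge1}2^{-j}\cos(j\ell\omega)\ge\frac13 .$$
Evaluating $\zeta^\ell-1/2$ at $0$ and $\pm1$ gives $\prod_j|\zeta_j(1-\zeta_j^2)|\ge1/8$. By (9) and $\ell\ge3$,
$$\frac13\langle\varphi\rangle_1\le\frac1\ell\sum_j\varphi(\zeta_j)\le p\log(2M).$$
Equivalently,
$$\langle\log|\det G_1|\rangle_1\ge-p\log(8M^2). \tag{15}$$

*Step 2: growth is limited by the dimension.* Let $G_s=D_g+\zeta C_g(I-\zeta A_g)^{-1}B_g$, with $A_g$ Schur of size $\nu$. Put $a(\zeta)=\det(I-\zeta A_g)$. Every minor of $G_s$, multiplied by $a$, is a polynomial of degree at most $\nu$. Indeed, this product is a minor of
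$$\begin{bmatrix}I-\zeta A_g&B_g\\-\zeta C_g&D_g\end{bmatrix},$$
in which only $\nu$ columns depend on $\zeta$. By the Cauchy–Binet formula,
$$\Omega:=\det(\eta^2I+G_s^*G_s)=|f|^2/|a|^2$$
for a polynomial vector $f$ of degree at most $\nu$.

For $0<r\le1$ we have $\langle\log|a|\rangle_r=0$. The function $\log|\zeta^\nu f(1/\zeta)|$ is subharmonic, so its mean at radius $1$ is at most its mean at radius $1/r$. This gives
$$\langle\log\Omega\rangle_1-\langle\log\Omega\rangle_r\le2\nu\log(1/r). \tag{16}$$

*Step 3: comparison.* Choose $r$ with $r^D=\eta/M$. On $|\zeta|=r$, (8) gives $\|G_s\|\le2\eta$, so $\Omega\le(5\eta^2)^p$. On $|\zeta|=1$, corresponding singular values of $G_s$ and $G_1$ differ by at most $\eta$, so $\Omega\ge2^{-p}|\det G_1|^2$. Combining these bounds with (15) and (16) yields
$$\frac{2\nu}{D}\log\frac M\eta\ \ge\ p\log\frac1{640M^4\eta^2}.$$
Since $640\le M^2$ and $\eta=M^{1-4/\epsilon}$, the right side is at least $8p(1/\epsilon-1)\log M$. The left side equals $8\nu\log M/(\epsilon D)$. Hence $\nu\ge(1-\epsilon)pD$.

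## References

[1] L. Li, A. Bisoffi, C. De Persis, and N. Monshizadeh, "Controller synthesis from noisy-input noisy-output data," arXiv:2402.02588, 2024.

[2] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Transactions on Automatic Control*, vol. 15, no. 1, pp. 34–43, 1970.

[3] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Transactions on Automatic Control*, vol. 65, no. 3, pp. 909–924, 2020.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Transactions on Automatic Control*, vol. 67, no. 1, pp. 162–175, 2022.

[5] A. Bisoffi, C. De Persis, and P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 110537, 2022.

[6] H. J. van Waarde, J. Eising, M. K. Camlibel, and H. L. Trentelman, "A behavioral approach to data-driven control with noisy input-output data," arXiv:2206.08408, 2022.

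[7] T. Kaminaga and H. Sasahara, "Data informativity under data perturbation," *IEEE Transactions on Automatic Control*, early access, 2026; arXiv:2505.01641.

[8] M. Alsalti, V. G. Lopez, and M. A. Müller, "Notes on data-driven output-feedback control of linear MIMO systems," arXiv:2311.17484, 2023.

[9] P. Kristović, A. Jokić, and M. Lazar, "Dynamic output-feedback controller synthesis for dissipativity and $H_2$ performance from noisy input-output data," arXiv:2605.26751, 2026.

[10] B. K. Ghosh, "Simultaneous partial pole placement: A new approach to multimode system design," *IEEE Transactions on Automatic Control*, vol. 31, no. 5, pp. 440–443, 1986.

[11] B. K. Ghosh and C. I. Byrnes, "Simultaneous stabilization and simultaneous pole-placement by nonswitching dynamic compensation," *IEEE Transactions on Automatic Control*, vol. 28, no. 6, pp. 735–741, 1983.

[12] P. P. Khargonekar, I. R. Petersen, and M. A. Rotea, "$H_\infty$-optimal control with state-feedback," *IEEE Transactions on Automatic Control*, vol. 33, no. 8, pp. 786–788, 1988.

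[13] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, vol. 47, pp. 364–393, 2019.

[14] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[15] P. P. Korovkin, *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
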